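\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\newtheorem{eg}{Example}

\title{Statistical and computational limits of sparse principal component analysis when the leading component is an arbitrary time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
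\maketitle

\begin{abstract}
We study a $p$-dimensional time series with an $s$-sparse leading loading vector. The leading principal component is an arbitrary process of known law, and the other components are Gaussian white noise. We show that the difficulty of the problem is governed by a univariate quantity $J(t)$, the exponent of the best white noise test for the component diluted to a fraction $t$. If the sample size and the norm of the component are polynomial in $p$, an estimator making $p^{O(k)}$ calls to a univariate routine is consistent when $J(k/16s)\gg k\log p$. If $ks^2\le p^{1-\varepsilon}$, no sum of functions of $k$ series separates the data from noise when $J(Ck/s)\le ck\log p$. For factor models with $2\le s\le p^{1-\varepsilon}$, the minimax loss is $\min\{1,s\log p/J(1)\}$, up to constant factors in the value and the argument of $J$. For centered, sub-Weibull, geometrically mixing hidden Markov factors and $s=o(\sqrt p)$, a non-uniform reduction from a bipartite planted clique problem shows that efficient algorithms need $s^{2-o(1)}$ observations. Strong long memory, infinite fourth moments and near unit roots lower this barrier and can remove it.
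\end{abstract}

\section{Introduction.}
Principal component analysis (PCA) summarizes a multivariate record by a loading vector and a scalar series. When the dimension $p$ exceeds the sample size $n$, it is usual to assume that the loading has only $s$ nonzero entries \citep{JL09}. For independent Gaussian observations with a spike of constant size and $s\le p^{1/2-\varepsilon}$, the problem is well understood. \citet{CMW13} and \citet{VL13} showed that the minimax squared error is of order $s\log p/n$. Known efficient algorithms need about $s^2$ observations, and \citet{BR13}, \citet{GMZ17} and \citet{BB19} traced this barrier to the planted clique problem. \citet{DKWB19} and \citet{HSV20} showed that time $p^{O(k)}$ suffices when $n\gtrsim s^2\log p/k$, and the former gave low-degree evidence that this trade-off is essentially optimal. \citet{Nov23} refined the algorithms, and \citet{KSTZ26} treated general covariance matrices.

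For dependent data, \citet{WLL14} analyzed an efficient procedure under a vector autoregression. \citet{FGLT21} gave oracle inequalities for penalized estimators, computed on a ball around the true parameter, for $\alpha$-mixing Gaussian and $\beta$-mixing sub-Weibull processes. Their squared errors are of order $s^3\log p/n$ for the $l_1$ penalty and $s\log p/n$ for the $l_0$ penalty. These guarantees weaken as the memory grows or the tails become heavier. They do not tell us what dependence and heavy tails actually do to the best possible error, or to the cost of attaining it.

In this paper we answer both questions for the leading component, one process at a time. We take the other components to be Gaussian white noise, which is more restrictive than the model of \citet{FGLT21}. In exchange, the leading component may have any law. The normalized sum of $k$ relevant series is that component diluted to a fraction $k/s$ in white noise. Let $e^{-J(t)}$ be the smallest level at which a white noise test detects the dilution to a fraction $t$. Up to constants, and under the size conditions in the abstract, we prove that
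\[
\text{interactions among $k$ series suffice}\quad\Longleftrightarrow\quad J(k/s)\gtrsim k\log p,
\]
and that the minimax loss of a factor model is $s\log p/J(1)$, truncated at one. The necessity in the display concerns sums of arbitrary functions of $k$ series. For a class of factors that includes the mixing hidden Markov models, a reduction extends the polynomial-time barrier to all algorithms.

The consequences run against the usual bounds. Every ergodic component with variance above one is at least as easy as an independent Gaussian one. Geometrically mixing sub-Weibull factors are, up to logarithms, the hardest. The barrier $s^2$ drops to $s^{1/(2d)}$ for Gaussian long memory of order $d>1/4$, and to $s^{\alpha/2}$ for tail index $2<\alpha<4$. In a rank-one vector autoregression the gap between statistics and computation closes once the memory length reaches $\sqrt s$.

Several ingredients come from earlier work. Enumeration of small subsets is the idea of \citet{DKWB19}. Our class of statistics is the coordinate degree of \citet{Hop18}, with a whole series as one coordinate, as in \citet{BBHLS21}; see also \citet{Kun24}. Conditional low-degree arguments appear in \citet{BEHSWZ22}. A reverse H\"older inequality is used for Gaussian detection bounds in \citet{Blocks27}, in the same spirit as our Lemma~\ref{lem:dom}. Our reduction randomizes the Bernoulli rotations of \citet{BB20}, who proved a universality theorem for sparse mixtures. Structured priors in spiked models were studied by \citet{ALMKZ19} in the proportional regime. To our knowledge, matching bounds for every law of the component are new, as are the consequences for time series.

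\subsection{Notation.}
We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The letter $z$ denotes a fresh standard Gaussian vector in $\R^n$, $\gamma$ is its law, and $\Phi$ is the normal distribution function. For a matrix $X$, $X_B$ is the submatrix of rows in $B$. Let $\mathcal V_s$ be the set of unit vectors in $\R^p$ with at most $s$ nonzero entries. The loss is $L(u,v)=1-\ip uv^2$.

The numbers $q,\delta,\varepsilon\in(0,1)$ and $b\ge1$ are fixed, and $p$ is sufficiently large. Constants $c,C>0$, including those in $\lesssim$ and $\asymp$, depend only on these numbers and on parameters declared to be fixed.

Section~\ref{sec:2} introduces the model and the exponent $J$. Section~\ref{sec:3} presents the estimator, Section~\ref{sec:4} the lower bounds, and Section~\ref{sec:5} the reduction. Section~\ref{sec:6} treats particular time series, and Section~\ref{sec:7} contains the proofs.

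\section{Preliminaries.}\label{sec:2}
\subsection{Model setups.}
We observe the $p\times n$ matrix
\begin{equation}\label{model}
X=v\xi^\top+(I_p-vv^\top)Z,\qquad v\in\mathcal V_s,
\end{equation}
whose columns are indexed by time. The entries of $Z$ are independent $N(0,1)$. The principal component $\xi=X^\top v\in\R^n$ is independent of $Z$, and its law is arbitrary and known. If $\xi$ is centered and stationary with variance $\phi^2>1$, then the observations have covariance $I_p+(\phi^2-1)vv^\top$, with leading eigenvector $v$.

\begin{eg}\label{eg:factor}
The \emph{factor model} $X=vf^\top+Z$, with $f$ independent of $Z$, is the case $\xi=f+z$. Gaussian noise series that are independent of each other and have a common known nonsingular temporal covariance reduce to this case by prewhitening.
\end{eg}

\begin{eg}\label{eg:var}
Let the columns follow the stationary recursion $x_i=\nu vv^\top x_{i-1}+\epsilon_i$ with independent $N(0,I_p)$ innovations. Then \eqref{model} holds, and $\xi$ is an AR(1) series with coefficient $\nu$. This is the Gaussian rank-one case of the example in \citet{FGLT21}.
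\end{eg}

The following condition is used only for upper bounds, where it controls numerical precision.

\begin{assumption}\label{as:size}
We have $n\le p^b$ and $P(\|\xi\|>p^b)\to0$ as $p\to\infty$.
\end{assumption}

\subsection{Testing exponent.}
\begin{defi}
For $0\le t\le1$, the \emph{dilution} of $\xi$ is $\xi(t)=\sqrt t\,\xi+\sqrt{1-t}\,z$. The \emph{testing exponent} at power $q$ is
\[
J_q(t)=-\log\inf\{\gamma(A):P(\xi(t)\in A)\ge q\}.
\]
In the factor model $\xi(t)$ has the law of $\sqrt t f+z$, and we use this formula for all $t>0$. A $1$-Lipschitz function $G:\R^n\to\R$ has \emph{margin $\Delta$ at $(t,q)$} if
\[
P\bigl(G(\xi(t))\ge EG(z)+\Delta\bigr)\ge q.
\]
\end{defi}

The exponent is nondecreasing in $t$, because further dilution preserves $\gamma$. With $D(t)=\KL(\xi(t)\,\|\,\gamma)$, the data processing inequality gives
\begin{equation}\label{eq:KL}
J_q(t)\le(D(t)+\log2)/q.
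\end{equation}
Exponents and margins carry the same information.

\begin{prop}\label{prop:margin}
{\rm(i)} If some $G$ has margin $\Delta>0$ at $(t,q)$, then $J_q(t)\ge\Delta^2/2$.

{\rm(ii)} If $t\le1/2$ and $J_q(t)\ge C$, then some $G$ has margin $\sqrt{J_q(t)}/2$ at $(2t,q-\delta)$.
\end{prop}

\section{Scan estimator.}\label{sec:3}
The estimator converts a white noise test into a filter. For a $1$-Lipschitz function $G$, put
\begin{equation}\label{eq:U}
U(y)=\int_0^1E\,\nabla G\bigl(ry+\sqrt{1-r^2}\,z\bigr)\,dr.
\end{equation}
Let $\hat U(y)$ be the Monte Carlo average of the integrand over $\lceil p^{2b+1}\rceil$ independent draws of $z$ and of a uniform $r$.

\begin{defi}
Given matrices $X',X''$, a list $\mathcal W$ of unit vectors and a function $G$, the procedure $\mathrm{Scan}(X',X'',\mathcal W,G)$ has two steps.
\begin{itemize}
\item[(i)] For each $w\in\mathcal W$ and each multiple $\varphi$ of $p^{-2b-1}$ in $[0,\pi/2]$, form the candidate $u=\hat U(\cos\varphi\,X'^\top w+\sin\varphi\,z)$.
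\item[(ii)] Maximize $x^\top X''u$ over $x\in\mathcal V_s$ and the candidates $u$, and return $x$.
\end{itemize}
Let $W^{(1)},\dots,W^{(4)}$ be independent standard Gaussian $p\times n$ matrices with average $\bar W$, and set $X^{(j)}=X/2+W^{(j)}-\bar W$. For $1\le k\le s$, let $\mathcal W_k$ consist of the normalized nonzero sums of $k$ signed coordinate vectors, repetitions allowed. Define
\[
\tilde v=\mathrm{Scan}(X^{(1)},X^{(2)},\mathcal W_k,G_1),\qquad
\hat v=\mathrm{Scan}(X^{(3)},X^{(4)},\{\pm\tilde v\},G_2).
\]
\end{defi}

For each $u$, step (ii) keeps the $s$ entries of $X''u$ that are largest in absolute value. The total cost is therefore $(2p)^kp^{O(1)}$ arithmetic operations and evaluations of $\nabla G_1$ or $\nabla G_2$. No initial estimate is needed.

\begin{thm}\label{thm:upper}
Suppose that Assumption~\ref{as:size} holds, that $G_1$ has margin $\Delta_1>0$ at $(k/(8s),q)$, and that $G_2$ has margin $\Delta_2>0$ at $(1/8,q)$. For every $v\in\mathcal V_s$,
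\[
P\bigl(L(\tilde v,v)\le Ck\log p/\Delta_1^2\bigr)\ge q-\delta .
\]
If moreover $\Delta_1^2\ge2Ck\log p$, then
\[
P\bigl(L(\hat v,v)\le Cs\log p/\Delta_2^2\bigr)\ge2q-1-2\delta .
\]
\end{thm}

Proposition~\ref{prop:margin}(ii), with $\delta$ adjusted, turns this into a statement about the exponent. If an exponent is too small for that proposition, the corresponding bound exceeds one.

\begin{cor}\label{cor:upper}
Under Assumption~\ref{as:size} there are $G_1$ and $G_2$, not depending on $v$, such that
\[
P\left(L(\tilde v,v)\le\frac{Ck\log p}{J_q(k/(16s))}\right)\ge q-\delta .
\]
If $J_q(k/(16s))\ge2Ck\log p$, then also $L(\hat v,v)\le Cs\log p/J_q(1/16)$ with probability at least $2q-1-\delta$.
\end{cor}

For a general law these gradients may be expensive, so the cost is measured relative to the univariate problem. In the next corollary and throughout Section~\ref{sec:6} they take polynomial time.

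\begin{cor}\label{cor:erg}
Suppose that Assumption~\ref{as:size} holds and $P(\|\xi\|^2\ge(1+\theta)n)\to1$ for a fixed $\theta>0$. Take $G_1=G_2=\|\cdot\|$. If $n\ge Cs^2\log p/k$, then $L(\hat v,v)\le Cs\log p/n$ with probability at least $1-\delta$.
\end{cor}

This covers every stationary ergodic component with finite second moment above one, for $n\le p^b$. It requires no mixing rate, no further moment and no knowledge of the law.

\section{Lower bounds for arbitrary processes.}\label{sec:4}
We first consider estimators with unlimited computing power.

\begin{thm}\label{thm:minimax}
Let $2\le s\le p^{1-\varepsilon}$.

{\rm(i)} In the factor model, for every law of $f$ and every estimator $\bar v$, some $v\in\mathcal V_s$ satisfies
\[
P\left(L(\bar v,v)\le c\min\Bigl\{1,\frac{s\log p}{1+J_q(4)}\Bigr\}\right)\le q+\delta .
\]

{\rm(ii)} If $\xi\sim N(0,\Gamma)$ and $\Gamma$ has eigenvalues $1+\theta_j\ge1/4$, the same holds with $J_q(4)$ replaced by $\sum_j\min(\theta_j^2,|\theta_j|)$.
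\end{thm}

Corollary~\ref{cor:upper} with $k=s$ matches part (i), up to constant factors in the loss and in the amplitude of $f$. The two success probabilities differ by at most $2\delta$.

We now restrict the order of interaction between the series.

\begin{defi}
A statistic with values in a Euclidean space is \emph{$k$-local} if $T(X)=\sum_{|A|\le k}T_A(X_A)$, where the $T_A$ are arbitrary functions, square integrable under the standard Gaussian law.
\end{defi}

This class contains all polynomials of degree $k$, and it allows unlimited computation along the time axis. We write $\Var T=E\|T-ET\|^2$.

\begin{thm}\label{thm:local}
There is $\lambda=\lambda(\varepsilon)>1$ with the following property. Let $\xi$ have any law, and let $v=\ind_S/\sqrt s$ for a uniformly random $s$-set $S$. Suppose that $ks^2\le p^{1-\varepsilon}$, $\lambda k<s$ and
\[
J_q(\lambda k/s)\le\frac\varepsilon4\,k\log p .
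\]
Then $X$ can be coupled with a standard Gaussian matrix $X^0$, independent of $S$, so that on an event $\mathcal E$ of probability at least $1-q-\delta$,
\begin{equation}\label{eq:local}
E\bigl[\|T(X)-T(X^0)\|^2\ind_{\mathcal E}\bigr]\le p^{-\varepsilon/3}\Var T(X^0)\qquad\text{for every $k$-local }T .
\end{equation}
\end{thm}

Thus on $\mathcal E$ no $k$-local statistic moves by a noticeable fraction of its standard deviation under noise. The theorem also rules out $k$-local estimators $T\in\R^p$ normalized by $E\|T(X^0)\|^2\le1$. Indeed $E\ip{T(X^0)}v^2\le\|Evv^\top\|=s/p$, so $\ip{T(X)}v\ind_{\mathcal E}\to0$ in probability.

\begin{rem}
The condition is sharp up to constants within the same class. Suppose $J_q(k/s)\ge3k\log p$, and choose $A$ with $\gamma(A)\le2p^{-3k}$ and $P(\xi(k/s)\in A)\ge q$. Let $T$ count the $k$-sets $B$ with $X^\top\ind_B/\sqrt k\in A$. Then $T$ is $k$-local, $ET(X^0)^2\le2p^{-k}$, and $P(T(X)\ge1)\ge q$.

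Theorem~\ref{thm:local} is not a bound on all algorithms. For instance, lattice methods can exploit an exactly discrete component when $n>p$ \citep{ZSWB22}.
\end{rem}

\section{Reduction from planted clique.}\label{sec:5}
In the problem $\mathrm{BPC}(p,s,m,N)$ one sees a binary matrix with $p$ rows and $m$ groups of $N$ columns. Under the null its entries are independent fair bits. Under the alternative, $s$ rows and one column from each group are chosen uniformly, and the entries where they meet are set to one. \citet[Conjecture~2.3]{BB20} conjecture that no efficient test exists when $s=o(\sqrt p)$, $m=o(N)$, and $p$ and $mN$ are polynomially related. We use the conjecture in the form that no circuits of polynomial size have an advantage bounded away from zero.

\begin{assumption}\label{as:pieces}
For some $m\le s$, the factor equals $f^{(1)}+\dots+f^{(m)}$ with probability $1-o(1)$. The pieces are conditionally independent given a random element $\omega$ and satisfy $\|f^{(j)}\|^2\le s^{1-\varepsilon}$. With probability $1-o(1)$,
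\[
m\Bigl\|\sum_{j=1}^mE[f^{(j)}f^{(j)\top}\mid\omega]\Bigr\|\le s^{1-\varepsilon}.
\]
\end{assumption}

\begin{thm}\label{thm:pc}
Consider the factor model under Assumption~\ref{as:pieces}, with $s=o(\sqrt p)$ and $n,p\le s^{O(1)}$. Put $N=\lceil ms^{\varepsilon/2}\rceil$. A randomized map sends the two hypotheses of $\mathrm{BPC}(p,s,m,N)$ to within $o(1)$, in total variation, of $Z$ and of $vf^\top+Z$ with $v=\ind_S/\sqrt s$. The map runs in polynomial time, given one random matrix that is independent of its input.

Under the conjecture, therefore, no polynomial-time test distinguishes these laws with advantage bounded away from zero. If also $\|f\|^2/\sqrt n\to\infty$ in probability, no polynomial-time estimator satisfies $P(\ip{\bar v}v^2\ge c)\ge c$ for all $v\in\mathcal V_s$ and a fixed $c>0$.
\end{thm}

The output has the prescribed law of $f$, so the hardness holds for each individual process. As usual, real numbers are understood to be discretized; see \citet{MW15}.

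\section{Applications to time series models.}\label{sec:6}
Each lower bound on $J_q$ in this section comes from an explicit $G$ whose gradient takes polynomial time. Theorem~\ref{thm:upper} therefore gives algorithms that run in time $p^{O(k)}$.

\subsection{Gaussian components.}
\begin{prop}\label{prop:gauss}
Let $\xi\sim N(0,\Gamma)$, where $\Gamma$ has eigenvalues $1+\theta_j$. For $t\le1/2$, and for all $t>0$ in the factor model,
\[
1+J_q(t)\asymp1+\sum_{j=1}^n\min(t^2\theta_j^2,\,t|\theta_j|).
\]
\end{prop}

\begin{cor}\label{cor:var}
In Example~\ref{eg:var}, let $1/2\le\nu<1$, $\tau=1/(1-\nu)$, $4\tau\le n\le p^b$ and $2\le s\le p^{1-\varepsilon}$. Then
\[
1+J_q(t)\asymp1+n\tau t\min(1,\tau^2t),\qquad t\le1/2 .
\]
The minimax loss, in probability, is of order $\min\{1,s\log p/(n\tau)\}$. It is attained in polynomial time if
\[
n\ge C\max(1,s/\tau^2)\,s\log p/\tau .
\]
In particular there is no gap between statistical and computational limits when $\tau\ge\sqrt s$.
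\end{cor}

\subsection{Mixing, long memory and heavy tails.}
Let $f$ be a stretch of a fixed stationary process of one of the following kinds.
\begin{itemize}
\item[(a)] It is centered and nondegenerate. For some $\gamma_1,\gamma_2>0$, its $\beta$-mixing coefficients satisfy $\beta(h)\le2e^{-ch^{\gamma_1}}$, and $P(|f_1|>x)\le2e^{-cx^{\gamma_2}}$.
\item[(b)] It is centered Gaussian with spectral density $\asymp|\omega|^{-2d}$ on $[-\pi,\pi]$, where $0<d<1/2$ and $d\ne1/4$.
\item[(c)] It is independent and symmetric with $P(|f_1|>x)\asymp x^{-\alpha}$ for $x\ge1$, where $2<\alpha<4$.
\item[(d)] It is the chirp $f_i=\sqrt2\cos(\omega_1+\omega_2i+i^2)$ with independent uniform phases $\omega_1,\omega_2$.
\end{itemize}

\begin{prop}\label{prop:ex}
For $0<t\le4$ and large $n$, the exponent lies between the following bounds.
\begin{center}
\begin{tabular}{clll}
\hline
Case & $\kappa$ & Lower bound & Upper bound\\ \hline
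{\rm(a)} & $2$ & $cnt^\kappa-C$ & $nt^\kappa(\log n)^C+C$\\
{\rm(b)} & $\min\{2,1/(2d)\}$ & $cnt^\kappa-C$ & $Cnt^\kappa+C$\\
{\rm(c)} & $\alpha/2$ & $cn(t/\log n)^\kappa-C$ & $Cnt^\kappa+C$\\
{\rm(d)} & $1$ & $cnt^\kappa-C\log n$ & $Cnt^\kappa+C$\\ \hline
\end{tabular}
\end{center}
\end{prop}

\begin{cor}\label{cor:ex}
Let $n\le p^b$ and $2\le s\le p^{1-\varepsilon}$. In all four cases the minimax loss, in probability, is of order $\min\{1,s\log p/n\}$. Up to constants, and up to powers of $\log n$ in {\rm(a)} and {\rm(c)}, the condition
\[
n\gtrsim s^\kappa k^{1-\kappa}\log p
\]
is sufficient for attaining it in time $p^{O(k)}$. When $ks^2\le p^{1-\varepsilon}$ and $\lambda k<s$, it is also necessary for $k$-local statistics in the sense of Theorem~\ref{thm:local}.
\end{cor}

The chirp is uncorrelated with unit variance. It has the same spectrum as an independent factor, yet its exponent $\kappa$ is $1$ instead of $2$. The computational limit is therefore not a function of the spectrum.

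\begin{cor}\label{cor:pc}
Let $s=o(\sqrt p)$, $p\le s^{O(1)}$, $n\to\infty$ and $n\le s^{\kappa-\varepsilon}$. Suppose that {\rm(c)} holds, or that {\rm(a)} holds and $f_i=\psi(M_i)$ for a stationary Markov chain $(M_i)$ on a Polish space obeying the mixing bound in {\rm(a)}. Under the conjecture of Section~\ref{sec:5}, testing and estimation are impossible in polynomial time, in the sense of Theorem~\ref{thm:pc}.
\end{cor}

For case (b) and for Example~\ref{eg:var} we have no reduction, and our computational lower bounds there concern $k$-local statistics only.

\section{Proofs.}\label{sec:7}
\subsection{Technical results.}
We use the following known facts. Here $\mathsf T_\rho h(y)=Eh(\rho y+\sqrt{1-\rho^2}z)$.
\begin{itemize}
\item[(G1)] If $G$ is $1$-Lipschitz, then $\Var G(z)\le1$ and $P(G(z)\ge EG(z)+x)\le e^{-x^2/2}$ for $x>0$.
\item[(G2)] For $\lambda>1$, $\|\mathsf T_\rho h\|_{L^\lambda(\gamma)}\le\|h\|_{L^{1+\rho^2(\lambda-1)}(\gamma)}$ \citep{Nel73}.
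\item[(G3)] If $g,g'$ are jointly Gaussian standard vectors with cross-covariance $\rho I$ and $0\le\rho\le\rho_0<1$, then $P(g\in A,g'\in B)\ge(\gamma(A)\gamma(B))^{1/(1-\rho_0)}$ \citep{Bor82}.
\item[(G4)] For Lipschitz $F:\R^n\to\R^n$, $E(\ip z{F(z)}-\dv F(z))^2=E\|F(z)\|^2+E\tr\{(\nabla F(z))^2\}$ \citep{BZ21}.
\end{itemize}

The first lemma records standard properties of the solution to Stein's equation; compare \citet{CM08}.

\begin{lem}\label{lem:stein}
The map \eqref{eq:U} satisfies $\|U\|\le1$, $\|\nabla U\|_F\le1$ and
\[
\ip y{U(y)}-\dv U(y)=G(y)-EG(z).
\]
\end{lem}
\begin{proof}
Let $\sigma=\sqrt{1-r^2}$ and $U_r(y)=E\nabla G(ry+\sigma z)$, so that $\|U_r\|\le1$. Differentiating the Gaussian density gives $\nabla U_r(y)=(r/\sigma)E[\nabla G(ry+\sigma z)z^\top]$. Bessel's inequality gives $\|\nabla U_r\|_F\le r/\sigma$, whose integral over $[0,1]$ is one. Finally, $\frac d{dr}EG(ry+\sigma z)=\ip y{U_r(y)}-\dv U_r(y)$, and we integrate in $r$.
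\end{proof}

The next lemma turns a bound on the exponent into a bound on densities at all smaller dilutions. Its exceptional set $\Xi^c$ concerns $\xi$ alone, which will allow a union bound over sets of rows.

\begin{lem}\label{lem:dom}
Fix $\lambda>1$, and put $a=1/(1-\lambda^{-1/2})$ and $c_\lambda=\{1+\lambda(a-1)\}/(\lambda-1)$. Let $0<t_*<1$ and $J=J_q(t_*)+1$. There is a set $\Xi$ with $P(\xi\notin\Xi)\le q+\delta$ for which the following holds. For all $0<t\le t_*/\lambda$ and $x>0$ there is an event $H$, determined by $(\xi,\xi(t))$, such that for every Borel set $A$,
\[
P(\xi\in\Xi,\,H^c)\le2e^{-x},\qquad
P(\xi(t)\in A,\,H)\le Ce^{\lambda Jt/t_*+c_\lambda x}\gamma(A).
\]
\end{lem}
\begin{proof}
Let $\ell$ be the density of $\xi(t_*)$ with respect to $\gamma$, and let $K=\{\ell\le e^J\}$. Since $\gamma(K^c)\le e^{-J}$, the definition of $J_q$ gives $P(\xi(t_*)\notin K)<q$. Let $\Xi$ be the set of values of $\xi$ for which $P(\xi(t_*)\in K\mid\xi)\ge\delta$. Then $P(\xi\notin\Xi)\le q+\delta$.

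Put $\rho^2=t/t_*$ and realize $\xi(t)=\rho\xi(t_*)+\sqrt{1-\rho^2}z$. Define
\[
r=P(\xi(t_*)\in K\mid\xi,\xi(t)),\qquad R=\delta^{-a}e^{(a-1)x}.
\]
Given $\xi$, the standardized noises in $\xi(t)$ and $\xi(t_*)$ have correlation $\rho\sqrt{(1-t_*)/(1-t)}\le\lambda^{-1/2}$. For $\xi\in\Xi$ and $w=P(r<1/R\mid\xi)$, (G3) gives
\[
(\delta w)^a\le P(r<1/R,\ \xi(t_*)\in K\mid\xi)\le w/R .
\]
Hence $w\le e^{-x}$.

On the event $\xi(t_*)\in K$, the law of $\xi(t)$ has density $g=\mathsf T_\rho(\ell\ind_K)$. Therefore
\begin{equation}\label{eq:dom}
P(\xi(t)\in A,\ r\ge1/R)\le R\,P(\xi(t)\in A,\ \xi(t_*)\in K)=R\int_Ag\,d\gamma .
\end{equation}
The function $\ell\ind_K$ is at most $e^J$ and has integral at most one. So (G2) gives $\int g^\lambda d\gamma\le e^{\lambda(\lambda-1)J\rho^2}$. Define $M$ by $\log M=\lambda J\rho^2+(x+\log R)/(\lambda-1)$. Then
\[
R\int_{g>M}g\,d\gamma\le RM^{1-\lambda}\int g^\lambda d\gamma\le e^{-x}.
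\]
Take $H=\{r\ge1/R,\ g(\xi(t))\le M\}$. Both claims follow from \eqref{eq:dom}, because $RM=Ce^{\lambda J\rho^2+c_\lambda x}$.
\end{proof}

\begin{lem}\label{lem:fano}
Let $2\le s\le p^{1-\varepsilon}$. Suppose that $D(1)<\infty$ and $D(1)-D(1-1/m)\le D_*/m$ for all integers $m\ge2$. If $v$ is uniform on a suitable finite subset of $\mathcal V_s$, every estimator satisfies
\[
P\bigl(L(\bar v,v)\le c\min\{1,s\log p/D_*\}\bigr)\le\delta .
\]
\end{lem}
\begin{proof}
The Varshamov--Gilbert argument gives nonnegative $w_1,\dots,w_N\in\mathcal V_{s-1}$, orthogonal to $e_1$, with pairwise inner products at most $1/2$ and $\log N\ge cs\log p$. Put $v_i=\sqrt{1-1/m}\,e_1+w_i/\sqrt m$. Then $L(v_i,v_j)\ge1/(2m)$ for $i\ne j$. Since $\sqrt L$ is a metric on lines, a loss below $1/(8m)$ identifies $i$.

Under each $v_i$ the first row has the law of $\xi(1-1/m)$. Let $Q$ give the first row this law and make the other rows independent white noise. The divergence of the law of $X$ from $Q$ is $D(1)-D(1-1/m)$. By Fano's inequality, $i$ is identified with probability at most $(D_*/m+\log2)/\log N$. Choose $m=\max\{2,\lceil2D_*/(\delta\log N)\rceil\}$.
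\end{proof}

\subsection{Proofs for Sections \ref{sec:2} and \ref{sec:3}.}
\begin{proof}[Proof of Proposition~\ref{prop:margin}]
Part (i) is (G1). For (ii), write $J=J_q(t)$ and choose $A$ with $\gamma(A)\le2e^{-J}$ and $P(\xi(t)\in A)\ge q$. Put $h(y)=P((y+z)/\sqrt2\in A)$ and $G=\Phi^{-1}\circ h$. The Neyman--Pearson lemma for $N(y,I)$ against $N(y',I)$ shows that $G$ is $1$-Lipschitz.

Since $Eh(z)=\gamma(A)$, a median of $G(z)$ is at most $\Phi^{-1}(4e^{-J})$, which is below $-\sqrt J$ for large $J$. By (G1), $EG(z)\le1-\sqrt J$. On the other hand $Eh(\xi(2t))=P(\xi(t)\in A)\ge q$. So $G(\xi(2t))\ge\Phi^{-1}(\delta)$ with probability at least $q-\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We can write $X^{(j)}=v\xi^{(j)\top}+(I-vv^\top)Z^{(j)}$, where the $Z^{(j)}$ are independent standard Gaussian matrices, independent of $\xi$ and all the $\xi^{(j)}$. Here $\xi^{(j)}=\xi/2+N^{(j)}$, and the $N^{(j)}$ are centered Gaussian, independent of $\xi$, with cross-covariances $(\ind_{j=l}-1/4)I_n$.

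Consider either call of Scan, and mark its two copies by primes. Let $G$ have margin $\Delta$ at $(t,q)$, where $1/(8s)\le t\le1/8$, and put $a=2\sqrt t$. Call the list good if it contains some $w$ with $\ip wv\ge a$. We claim that
\begin{equation}\label{eq:scan}
P\bigl(L(\text{output},v)\le Cts\log p/\Delta^2\bigr)\ge q-\delta-P(\text{the list is not good}).
\end{equation}

\emph{Step 1: one candidate is aligned with $\xi''$.} Select $w$ as above. If the list is not good, set $w=v$ for the analysis. Choose $\varphi_*$ with $\ip wv\cos\varphi_*=a$. The list is independent of $Z'$, so
\[
y=\cos\varphi_*X'^\top w+\sin\varphi_*z=a\xi'+\sqrt{1-a^2}\,z_*,
\]
where $z_*$ is standard Gaussian and independent of $(\xi,\xi',\xi'')$. Thus $y$ has the law of $\xi(t)$. Put
\[
V=y-a\xi''=a(N'-N'')+\sqrt{1-a^2}\,z_* .
\]
Given $\xi$, the pair $(V,y)$ is Gaussian, $V$ is centered with covariance $\sigma^2I$ where $\sigma^2=1+a^2\le2$, and the cross-covariance is $I$. So $y=V/\sigma^2+y'$ with $y'$ independent of $V$. Apply (G4), given $y'$, to $F(g)=\sigma U(g/\sigma+y')$. By Lemma~\ref{lem:stein},
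\[
E\bigl(\ip V{U(y)}-\dv U(y)\bigr)^2\le\sigma^2+1\le3,
\]
and
\[
a\ip{\xi''}{U(y)}=G(y)-EG(z)-\bigl(\ip V{U(y)}-\dv U(y)\bigr).
\]
Hence $\ip{\xi''}{U(y)}\ge(\Delta-C_1)/a$ with probability at least $q-\delta/2$, where $C_1=\sqrt{6/\delta}$.

With probability $1-o(1)$, the norms of $X'^\top w$, $z$ and $\xi''$ are $O(p^b)$. Since $U$ is $1$-Lipschitz, moving $\varphi_*$ to the grid changes the inner product by $O(1/p)$. Since $E\|\hat U-U\|^2\le p^{-2b-1}$, the Monte Carlo error changes it by $o_P(1)$. If $\Delta<2(C_1+1)$, the bound in \eqref{eq:scan} exceeds one. Otherwise, with probability at least $q-\delta/2-o(1)$, either the list is not good or some candidate $u_*$ has
\[
\mu_*:=\ip{\xi''}{u_*}\ge\Delta/(2a).
\]

\emph{Step 2: selection.} There are at most $2(2p)^sp^{2b+1}$ candidates. They have norm at most one and are independent of $Z''$. By (G1) and a union bound over candidates and supports, with probability $1-o(1)$ every candidate satisfies $|x^\top Z''u|\le\eta:=C\sqrt{s\log p}$ for all $x\in\mathcal V_{2s}$.

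Let $(\hat x,\hat u)$ be the maximizer, and write $L=L(\hat x,v)$ and $\mu=\ip{\xi''}{\hat u}$. The vector $(I-vv^\top)\hat x$ is $2s$-sparse with norm $\sqrt L$. Comparison with the pairs $(\pm v,\hat u)$ and $(v,u_*)$ gives
\[
\max(|\mu|,\mu_*)\le|\mu|\sqrt{1-L}+\eta\sqrt L .
\]
Thus $|\mu|\sqrt L\le2\eta$ and $|\mu|\ge\mu_*-\eta$. It follows that $L\le16\eta^2/\mu_*^2$, a bound that is trivial when $\mu_*<2\eta$. This proves \eqref{eq:scan}.

\emph{Step 3: the lists.} Draw $k$ indices independently with probabilities $|v_j|/\|v\|_1$, and let $\zeta$ be the sum of the corresponding vectors $\mathrm{sign}(v_j)e_j$. Then $\ip\zeta v>0$ and $E\ip\zeta v=k/\|v\|_1$. As $\|v\|_1^2\le s$,
\[
E\|\zeta\|^2=k+k(k-1)/\|v\|_1^2\le2ks/\|v\|_1^2 .
\]
So some realization has $\ip\zeta v^2\ge\|\zeta\|^2k/(2s)$, and $\mathcal W_k$ is good for $t=k/(8s)$. The list $\{\pm\tilde v\}$ is good for $t=1/8$ whenever $L(\tilde v,v)\le1/2$. Two applications of \eqref{eq:scan} finish the proof.
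\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:erg}]
Condition on $\xi$ with $\|\xi\|^2\ge(1+\theta)n$. Then $\|\xi(t)\|$ has variance at most one and second moment at least $n(1+t\theta)$, whereas $E\|z\|\le\sqrt n$. For any fixed $q<1$, the norm therefore has margin $c\sqrt n\,t-C$ at $(t,q)$. Apply Theorem~\ref{thm:upper} with $q$ close to one.
\end{proof}

\subsection{Proofs for Section \ref{sec:4}.}
Both proofs use the following observation. If $v=\ind_S/\sqrt s$ and $B\subset S$, then $y_B=X^\top\ind_B/\sqrt{|B|}$ is a dilution of $\xi$ to the fraction $|B|/s$. The projection of $X_B$ orthogonal to $\ind_B$ and the rows outside $S$ are standard Gaussian, and they are independent of each other and of $(\xi,y_B)$.

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
In case (ii), $D(t)=\frac12\sum_j\{t\theta_j-\log(1+t\theta_j)\}$ is convex, and
\[
D'(1)=\frac12\sum_j\frac{\theta_j^2}{1+\theta_j}\le2\sum_j\min(\theta_j^2,|\theta_j|).
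\]
Lemma~\ref{lem:fano} applies.

In case (i), put $\xi^\circ=\sqrt8f+z$. The data can be generated with component $\xi^\circ(1/8)$, and the exponent of $\xi^\circ$ at $1/2$ is $J_q(4)$. Apply Lemma~\ref{lem:dom} to $\xi^\circ$ with $\lambda=2$, $t_*=1/2$ and $t=1/4$. We may assume $P(\xi^\circ\in\Xi)\ge\delta$, since otherwise $q+2\delta>1$. The measure $\pi(A)=P(\xi^\circ(1/4)\in A,\ \xi^\circ\in\Xi)$ satisfies
\[
\pi(A)\le2e^{-x}+Ce^{J+c_2x}\gamma(A)\qquad\text{for all }x>0 .
\]
Let $g$ be its density, and take $A=\{g>Ce^{J+(c_2+1)x}\}$. Markov's inequality for $\gamma(A)$ gives $\pi(A)\le3e^{-x}$. Hence $\int(\log g)_+d\pi\le J+C$. If $\tilde D(t)$ is the divergence from $\gamma$ of $\xi^\circ(t)$ conditioned on $\xi^\circ\in\Xi$, it follows that $\tilde D(1/4)\le C(1+J_q(4))$.

Consider model \eqref{model} with $2m$ rows, a flat loading, and the conditioned $\xi^\circ(1/4)$ as component. Any $j$ rows have divergence $\tilde D(j/(8m))$ from white noise. The increment $d_j$ from $j-1$ to $j$ rows is the conditional divergence of one row given $j-1$ others. It is nonnegative. It is also nondecreasing in $j$, by exchangeability and convexity of the divergence. Thus
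\[
\tilde D(1/8)-\tilde D((1-1/m)/8)=d_m\le\frac1m\sum_{j>m}d_j\le\frac{\tilde D(1/4)}m .
\]
Apply Lemma~\ref{lem:fano} conditionally on $\xi^\circ\in\Xi$. The unconditional success probability, averaged over $v$, is at most $q+2\delta$. Replace $\delta$ by $\delta/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Since $c_\lambda\to0$ as $\lambda\to\infty$, we can choose $\lambda$ with $c_\lambda\le\varepsilon/2$. Use Lemma~\ref{lem:dom} with $t_*=\lambda k/s$. For $B\subset S$ of size $1\le l\le k$, let $H_B$ be the event it provides for $(\xi,y_B)$, with $t=l/s$ and $x=l\log(s/\delta)$. Put $\mathcal E=\{\xi\in\Xi\}\cap\bigcap_BH_B$. Then
\[
P(\mathcal E^c)\le q+\delta+2\sum_{l\ge1}\binom sl(\delta/s)^l\le q+5\delta .
\]
Given $S$, the law of $(X_B,X_{S^c})$ restricted to $H_B$ is at most $M^l$ times the standard Gaussian law, where $M=Ce^{J/k}s^{c_\lambda}\le Cp^{\varepsilon/2}$.

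Obtain $X^0$ from $X$ by replacing the rows in $S$ with fresh white noise. By the Hoeffding decomposition we may assume that each $T_A$ with $A\ne\emptyset$ integrates to zero in each of its rows. This changes $T(X)$ only on a null set, because any $k<s$ rows of $X$ have a joint density. The $T_A$ are then orthogonal under the Gaussian law, and
\[
\Var T(X^0)=\sum_{A\ne\emptyset}\sigma_A^2,\qquad\sigma_A^2=E\|T_A(X^0_A)\|^2 .
\]
For nonempty $B\subset S$, let $R_B=\sum_{A:A\cap S=B}T_A$, and let $R=\sum_BR_B$. The terms with $A\cap S=\emptyset$ cancel, so $T(X)-T(X^0)=R(X)-R(X^0)$. Orthogonality gives $E\|R(X^0)\|^2\le(ks/p)\Var T(X^0)$.

Since $\sum_{B\ne\emptyset}s^{-|B|}\le2$, the Cauchy--Schwarz inequality gives $\|R\|^2\le2\sum_Bs^{|B|}\|R_B\|^2$. Each $R_B$ is a function of $(X_B,X_{S^c})$, so
\[
E[\|R_B(X)\|^2\ind_{H_B}\mid S]\le M^{|B|}\sum_{A:A\cap S=B}\sigma_A^2 .
\]
Also $P(|A\cap S|=l)\le(ks/p)^l$. Averaging over $S$, we obtain
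\[
E[\|R(X)\|^2\ind_{\mathcal E}]\le2\Var T(X^0)\sum_{l\ge1}\Bigl(\frac{ks^2M}p\Bigr)^l\le Cp^{-\varepsilon/2}\Var T(X^0).
\]
This proves \eqref{eq:local}. Replace $\delta$ by $\delta/5$.
\end{proof}

\subsection{Proof for Section \ref{sec:5}.}
\begin{proof}[Proof of Theorem~\ref{thm:pc}]
Draw $\omega$ and then, conditionally independently, $N$ copies of each piece $f^{(j)}$. Use them as the $j$th group of columns of an $n\times mN$ matrix $A$. For independent positive semidefinite $n\times n$ matrices $Q_i$ of norm at most $R$, the matrix Chernoff bound of \citet{Tro12} gives
\[
E\Bigl\|\sum Q_i\Bigr\|\le C\Bigl(\Bigl\|\sum EQ_i\Bigr\|+R\log2n\Bigr).
\]
For all $\omega$ outside a set of probability $o(1)$, this yields $E[\|A\|^2\mid\omega]\le Cs^{1-\varepsilon/2}$. Hence $\|A\|^2\le s^{1-\varepsilon/4}$ with probability $1-o(1)$.

Put $K=pmN$ and $\mu=c/\sqrt{\log K}$. The Gaussian rejection kernel of \citet{BBH18} is a polynomial-time randomized map. It sends a fair bit to $N(0,1)$ and the bit one to $N(\mu,1)$, each with total variation error $O(K^{-3})$. Apply it to every entry of the input. Up to error $o(1)$, the result is $Y=W$ under the null and $Y=\mu\ind_Su^\top+W$ under the alternative. Here $W$ is standard Gaussian and $u$ indicates the planted columns.

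When $\|A\|^2\le\mu^2s$, which has probability $1-o(1)$, output
\[
X=\frac{YA^\top}{\mu\sqrt s}+W'\Bigl(I_n-\frac{AA^\top}{\mu^2s}\Bigr)^{1/2}
\]
with a fresh standard Gaussian matrix $W'$. Given $(A,S,u)$, the noise in $X$ is standard Gaussian, and the signal under the alternative is $v(Au)^\top$. The vector $Au$ contains one copy of each piece, so it has the law of $\sum_jf^{(j)}$. This proves the first assertion. Fixing the most favorable $A$ turns a test for $X$ into a circuit for BPC.

For estimation, apply the reduction to $\sqrt2f$, with a smaller $\varepsilon$. Form $(X\pm W'')/\sqrt2$, where $W''$ is standard Gaussian. These two matrices $X',X''$ have the same signal $vf^\top$ and independent noises. Compute $\bar v$ from $X'$. Then $\|X''^\top\bar v\|^2$ is $\chi_n^2$ under the null, and it has noncentrality $\ip{\bar v}v^2\|f\|^2$ under the alternative. Rejecting above $n+C\sqrt n$ gives level at most $c/2$ and power at least $c-o(1)$.
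\end{proof}

\subsection{Proofs for Section \ref{sec:6}.}
Lower bounds on $J_q$ follow from margins by Proposition~\ref{prop:margin}(i).

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
Put $x_j=t\theta_j\ge-1/2$. The upper bound follows from \eqref{eq:KL}, since $x-\log(1+x)\asymp\min(x^2,|x|)$ on this range.

In the eigenbasis of $\Gamma$, $\xi(t)$ has coordinates $y_j=\sqrt{1+x_j}\,z_j$. Divide the indices with $x_j\ne0$ into groups $I_l$ according to the sign $\sigma_l$ and the dyadic size of $x_j$. Put
\[
d_l=\min_{j\in I_l}|\sqrt{1+x_j}-1|,\qquad\Delta_0^2=\sum_ld_l^2|I_l|\asymp\sum_j\min(x_j^2,|x_j|),\qquad c_l=\frac{d_l\sqrt{|I_l|}}{\Delta_0}.
\]
Since $\sum_lc_l^2=1$, the function $G(y)=\sum_l\sigma_lc_l\|y_{I_l}\|$ is $1$-Lipschitz. Moreover
\[
G(y)-G(z)\ge\Delta_0\sum_lc_l^2\,\|z_{I_l}\|/\sqrt{|I_l|}.
\]
Each ratio $\|z_{I_l}\|/\sqrt{|I_l|}$ is below $\eta$ with probability at most $2\eta$. By Markov's inequality, the weighted sum is at least $\eta/2$ with probability at least $1-4\eta$. With (G1) and a small $\eta$, this gives the margin $c\Delta_0-C$.
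\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:var}]
The spectral density shows that the eigenvalues of $\Gamma$ lie in $[1/4,\tau^2]$, and $\tr\Gamma\le n\tau$. As $|\theta_j|\le3(1+\theta_j)$, the sum in Proposition~\ref{prop:gauss} is at most $C\min(t^2n\tau^3,tn\tau)$.

The inverse of $\Gamma$ is tridiagonal and is dominated by $\tau^{-2}I+\nu\,\mathrm{tridiag}(-1,2,-1)$. So the $j$th largest eigenvalue of $\Gamma$ is at least $(\tau^{-2}+\pi^2j^2/n^2)^{-1}$. Since $\tau\ge2$, we get $\theta_j\ge\tau^2/3$ for $j\le n/(4\tau)$, which gives the matching lower bound. Now use Theorem~\ref{thm:minimax}(ii), and Theorem~\ref{thm:upper} with $k=s$ and with $k=1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ex}]
(a) The process is ergodic, so the lower bound follows from the proof of Corollary~\ref{cor:erg} and monotonicity in $t$. For the upper bound, let $M$ and $h$ be large powers of $\log n$. Truncate $f_i$ at $M$, recenter, and cut the time axis into blocks of length $h$. By the coupling lemma of \citet{Ber79}, the odd blocks can be replaced by independent copies, and so can the even blocks, except with probability $n\beta(h)$. The resulting centered vector $g$ has entries bounded by $2M$. The laws of $\sqrt tg+z$ and $\sqrt tf+z$ differ by $o(1)$ in total variation.

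Hoeffding's lemma for each family of blocks and the Cauchy--Schwarz inequality give $Ee^{\ip ug}\le e^{ChM^2\|u\|^2}$. If $g'$ is an independent copy of $g$, the likelihood ratio of $\sqrt tg+z$ therefore has second moment
\[
Ee^{t\ip g{g'}}\le e^{ChM^4nt^2}.
\]
So $P(\xi(t)\in A)\ge q$ forces $\gamma(A)\ge(q/2)^2e^{-ChM^4nt^2}$.

(b) The ordered eigenvalues of the covariance of $f$ satisfy $\theta_j\asymp(n/j)^{2d}$. For the upper bound, split the spectral density at $|\omega|=j/n$. The inner part gives a matrix of trace $O(j(n/j)^{2d})$, and the outer part a matrix of norm $O((n/j)^{2d})$. For the lower bound, take the vectors that are constant on each of $j$ consecutive blocks of length $l=\lfloor n/j\rfloor$ and vanish elsewhere. They form a $j$-dimensional space. The Dirichlet kernel has modulus at least $2l/\pi$ on $|\omega|\le\pi/l$, so they carry a fraction at least $4/\pi^2$ of their Fourier energy there. Summation in Proposition~\ref{prop:gauss} now gives $1+J_q(t)\asymp1+nt^\kappa$.

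(c) Split the law of $f_1$ according to whether $tf_1^2\le1$. By symmetry, the first part gives a $\chi^2$ divergence $E\cosh(tf_1f_1')-1\le Ct^2$, where the two independent copies are drawn from that part. By convexity,
\[
D(t)/n\le Ct^2+tE[f_1^2\ind_{tf_1^2>1}]\le Ct^{\alpha/2},
\]
and \eqref{eq:KL} applies. For the lower bound, let $G$ be the distance to the cube $[-h,h]^n$ with $h=2\sqrt{\log n}$. Then $EG(z)\le1$. Moreover $G(\xi(t))^2$ is at least the number of coordinates exceeding $h+1$ in absolute value. This count is binomial with mean at least $cn(t/\log n)^{\alpha/2}$, and Chebyshev's inequality gives the margin.

(d) We have $D(t)\le tE\|f\|^2/2=nt/2$. Also $\|f\|^2$ has mean $n$ and variance $n/2$. Let $G(y)$ be the maximum of $\ip gy/\sqrt{2n}$ over the $O(n^4)$ chirps $g$ whose phases lie on a grid of mesh $n^{-2}$. It is $1$-Lipschitz, and $EG(z)\le C\sqrt{\log n}$. One of these chirps is within $o(1)$ of $f$, so $G(\xi(t))\ge c\sqrt{nt}-O_P(1)$.
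\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ex}]
In each case \eqref{eq:KL} gives $J_q(4)\le Cn$, and $\|\xi\|^2/n\to1+Ef_1^2$ in probability. Theorem~\ref{thm:minimax}(i) and Corollary~\ref{cor:erg} with $k=s$ give the minimax loss. For sufficiency use Theorem~\ref{thm:upper}, with $G_1$ from Proposition~\ref{prop:ex} and $G_2=\|\cdot\|$. For necessity insert the upper bounds on $J_q$ in Theorem~\ref{thm:local}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pc}]
The ergodic theorem gives $\|f\|^2/\sqrt n\to\infty$. It remains to verify Assumption~\ref{as:pieces} with a smaller $\varepsilon$. Cut the time axis into $m\le\lceil\sqrt n\rceil$ blocks of length at most $\lceil\sqrt n\rceil$. Let $\tilde f_i=f_i\ind_{|f_i|\le K}$, and let $f^{(j)}$ be the restriction of $\tilde f$ to the $j$th block.

In case (c), take $\omega$ trivial and $K^2=s^{1-\varepsilon'}$, where $\varepsilon'=\min(\varepsilon/\alpha,1-\alpha/4)$. Then $P(\tilde f\ne f)\le Cs^{-\varepsilon/2}$. Each $\|f^{(j)}\|^2$ has mean $O(K^2)$. By Bernstein's inequality, all of them are at most $CK^2\log s$ with probability $1-o(1)$, and we replace any larger piece by zero. The sum of the second moment matrices has norm at most $Ef_1^2$, and $m\le Cs^{\alpha/4}$.

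In the Markov case, let $K$ and $h$ be powers of $\log s$ so large that $\beta(h)$, $P(|f_1|>K)$ and $|E\tilde f_1|$ are at most $s^{-10}$. Let $\omega$ consist of the states at the block boundaries. The pieces are conditionally independent given $\omega$, and $\|f^{(j)}\|^2\le\lceil\sqrt n\rceil K^2$. The sum of their conditional second moment matrices is block diagonal, so it suffices to bound each block by a power of $\log s$.

The $h$ coordinates at each end of a block contribute $O(hK^2)$. The conditional law of the remaining coordinates depends only on the two neighboring boundary states. Its expected total variation distance from the unconditional law is at most $3\beta(h)$. With probability $1-o(1)$ this distance is at most $s^{-5}$ for all blocks, and then the second moment matrices differ in norm by $O(nK^2s^{-5})$. Finally, the unconditional matrix has absolute row sums at most
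\[
(2h+1)K^2+n\{4K^2\beta(h)+(E\tilde f_1)^2\}=O(hK^2).
\]
Since $m\le\lceil s^{1-\varepsilon/2}\rceil$, the assumption holds.
\end{proof}

\end{document}
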